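\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bbm,cite}
\allowdisplaybreaks
\def\R{{\mathbb{R}}}
\def\P{{\mathbb{P}}}
\def\E{{\mathbb{E}}}
\def\I{{\mathbbm{1}}}
\def\F{{\mathcal{F}}}
\def\Reg{{\mathcal{R}}}
\def\Lik{{\mathcal{L}}}
\def\one{{\mathbf{1}}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\diag}{diag}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}

\begin{document}

\title{Inferring Inherent Opinions under Social Pressure\\when the Network Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the interacting P\'olya urn model of Jadbabaie, Makur, Mossel, and Salhab, agents have fixed inherent opinions, but social pressure distorts what they declare. Existing estimators of the inherent opinions are given the social network. We show that the declarations alone suffice. For binary opinions, a single estimator recovers all inherent opinions, all honesty parameters, and the graph, on every connected graph with self-loops and for majorities of every size. For any finite number of opinions and any strongly connected weighted directed network, a single estimator recovers all parameters whenever they are rational, and also for almost all real values. The word ``almost'' cannot be removed. Although distinct parameter values give mutually singular laws, no estimator of the proportion of agents with a given inherent opinion is consistent on all connected weighted networks of three agents.
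\end{abstract}

\section{Introduction}

What a person says in public reflects both what they believe and whom they listen to. Jadbabaie, Makur, Mossel, and Salhab \cite{JMMS} formalized this with a model in which each agent has a hidden \emph{inherent} opinion and repeatedly announces a random \emph{declared} opinion, drawn from an urn filled by its neighbors' earlier announcements. Their main theorem recovers the proportion of agents with each inherent opinion when the network is complete, all agents have the same known honesty parameter, and the majority is not too large. Tang, Adler, Ajorlou, and Jadbabaie \cite{TAAJest} removed all three restrictions.

Both results give the network to the estimator, which can then compute the pressure on each agent and correct for it. However, an outside observer rarely knows whose statements an agent attends to, or with what weight. Without this knowledge, pressure and belief are confounded. An agent that declares each of two opinions half of the time may believe the first and listen to supporters of the second, or the other way around. Long-run frequencies do not distinguish these explanations. We therefore ask: \emph{Are inherent opinions recoverable by an observer who sees the declarations but does not know the network?}

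In this paper, we show that they are, apart from a negligible but unavoidable set of exceptions. The missing information lies in the random fluctuations of the declaration frequencies. These vanish over time, but slowly enough that every doubling of the time horizon reveals a little more about who responds to whom.

\subsection{Contributions}

We prove three results.
\begin{enumerate}
\item For any finite opinion alphabet and any strongly connected weighted directed network, a posterior mean recovers an agent's weights, honesty, and inherent opinion. This holds for \emph{every} value of the other agents' parameters, and for almost every value of the agent's own parameters under an arbitrary prior (Theorem~\ref{thm:general}). The proof does not require the opinion dynamics to converge.
\item For binary opinions and networks with self-loops, we remove the exceptional set when the weights are known to lie in a countable set (Theorem~\ref{thm:binary}). In particular, \cite[Theorem 4]{JMMS} extends to every unknown connected graph with self-loops, every choice of unknown and unequal honesty parameters, and every size of majority (Corollary~\ref{cor:graph}).
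\item If all real weights are allowed, then no estimator is consistent everywhere, even for the proportion of inherent opinions. Strong connectivity cannot simply be dropped either (Theorem~\ref{thm:impossible}).
\end{enumerate}

\subsection{Related Literature}

The closest work is that of Tang \emph{et al.} In \cite{TAAJdyn}, they proved that the binary model on an undirected weighted network approaches its set of equilibria, and they characterized consensus by a Perron eigenvalue. In \cite{TAAJest}, they proved that maximum likelihood recovers each agent's honesty and inherent opinion, even under consensus, and they bounded the rate of convergence. They also noted that consistency extends to directed networks. Their likelihood has one unknown scalar per agent, since the weights are given. We use the same observations as they do, namely who declared what at each time, but not the weights. Larger opinion alphabets, which neither paper treats, were proposed as a problem in \cite{JMMS}.

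Network reconstruction has been studied for other opinion models; see the survey \cite{Ravazzi} and, for a two-layer model with private and public opinions, \cite{Wu}. For reinforced processes, Aletti, Crimaldi, and Ghiglietti \cite{ACG} derived hypothesis tests for the interaction matrix from second-order fluctuations. Their agents have no inherent opinions, and their dynamics are linear and synchronize.

Our use of a prior goes back to Doob \cite{Doob}. Sternby \cite{Sternby} and Rootz\'en and Sternby \cite{RS} used it to prove almost everywhere consistency of least squares under feedback. Such results can have real exceptions: least squares fails in an example of Lai and Wei \cite{LaiWei} and, as found by Nielsen and explained by Phillips and Magdalinos \cite{PM}, in autoregressions with a repeated explosive root. These examples suggested the repeated eigenvalue in Theorem~\ref{thm:impossible}. Our main technical step, Proposition~\ref{prop:separation}, combines the classical idea of an instrumental variable with the exponentially weighted forecaster of sequential prediction \cite{CBL}.

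\subsection{Notational Preliminaries}

We write $\Delta_d$ for the probability simplex in $\R^d$, $\Delta_d^\circ$ for its strictly positive points, $\one$ for the all-ones vector, $|\cdot|$ for the Euclidean norm, and $\I\{\cdot\}$ for indicators. The relation $a\asymp b$ means that $a/b$ lies between two positive constants. In almost sure ($a.s.$) statements, implied constants may be random. We use two standard facts.
\begin{itemize}
\item[(M)] A square-integrable martingale $M_n$ with predictable quadratic variation $\langle M\rangle_n$ satisfies $M_n=O(1+\langle M\rangle_n^a)$ $a.s.$ for every $a>1/2$ \cite[Section VII-2]{Neveu}. In particular, a sum of adapted $[0,1]$-valued variables differs from its compensator $\Lambda_n$ (the sum of the conditional means) by $O(1+\Lambda_n^a)$.
\item[(H)] Let $\P$ and $\P'$ be laws of a sequence with values in a finite set, with positive conditional probabilities. Then $\P\ll\P'$ if and only if the squared Hellinger distances between their one-step conditional laws are $\P$-$a.s.$ summable. This is the Kabanov-Liptser-Shiryaev criterion \cite[Section VII.6]{Shiryaev}.
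\end{itemize}

\subsection{Outline}

Section~\ref{sec:model} defines the model. Sections~\ref{sec:general}, \ref{sec:binary}, and \ref{sec:exceptions} present the three results in turn, and Section~\ref{sec:conclusion} discusses what remains open. Proofs are deferred to the appendices.

\section{Formal Model and Goals}\label{sec:model}

Let $V=\{1,\dots,N\}$ be the agents and $\{0,\dots,K-1\}$ the opinions, with $K\geq2$. Agent $v$ has a \emph{type}
\[
\theta_v=(w_v,\gamma_v)\in\Theta\triangleq\Delta_N\times\Delta_K^\circ .
\]
Here $w_v(u)$ is the weight that $v$ gives to agent $u$, and $\gamma_v^k$ is its preference for opinion $k$. Its \emph{inherent opinion} is $\phi_v\triangleq\arg\max_k\gamma_v^k$, which is assumed to be unique whenever we refer to it. Let $W$ be the matrix with rows $w_v$. The network is \emph{strongly connected} if $W$ is irreducible. We write $\theta$ for the list of all types, and $\theta_{-v}$ for the types of the agents other than $v$.

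At each time $n=0,1,\dots$, every agent $v$ declares an opinion $\psi_{v,n}$. Let $\F_n$ be generated by the declarations before time $n$. The \emph{state} $S_n$ is the array of counts $S_{u,n}^k\triangleq\sum_{t<n}\I\{\psi_{u,t}=k\}$, and $S_n^k\triangleq(S_{u,n}^k)_{u\in V}$. Given $\F_n$, the agents declare independently, with
\begin{equation}\label{eq:model}
p_{v,n}^k\triangleq\P(\psi_{v,n}=k\mid\F_n)
=\frac{\gamma_v^k\,(c_v^k+w_v\cdot S_n^k)}{\sum_l\gamma_v^l\,(c_v^l+w_v\cdot S_n^l)},
\end{equation}
where the constants $c_v^k>0$ are initial conditions.

The model of \cite{JMMS} is the following special case. There $K=2$, the vector $w_v$ is uniform on the neighborhood $\mathcal N_v$ of $v$ in a connected undirected graph with self-loops, the \emph{honesty parameter} $\gamma_v^{\phi_v}/\gamma_v^{1-\phi_v}>1$ is the same for all $v$, and $c_v^k=\gamma_v^{1-\phi_v}/(\gamma_v^k|\mathcal N_v|)$. The model of \cite{TAAJdyn,TAAJest} allows weighted undirected graphs and unequal honesty parameters.

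An \emph{estimator} is a sequence of $\F_n$-measurable functions. It is not given the types or the initial conditions. Our goals are to:
\begin{enumerate}
\item Recover every $\phi_v$, and hence the proportions $\Phi^k\triangleq\frac1N\sum_v\I\{\phi_v=k\}$, exactly for all large $n$ $a.s.$ When $K=2$, we write $\Phi=\Phi^1$.
\item Estimate every type $\theta_v$, and hence the network, with an error that tends to zero $a.s.$
\end{enumerate}

\section{Analysis of Unknown Networks with Any Number of Opinions}\label{sec:general}

We need very little information about the dynamics. Call $S_n$ \emph{$B$-regular} if
\[
n^{1/B}\leq S_{u,n}^k\leq B\,S_{u',n}^k\qquad\text{for all }u,u',k .
\]
Let $\Reg_B$ be the event that $S_n$ is $B$-regular for all large $n$, and let $\Reg$ be the increasing union of these events over positive integers $B$.

\begin{Lemma}[Regularity]\label{lem:regular}
If $W$ is irreducible, then:
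\begin{enumerate}
\item $\P(\Reg)=1$.
\item Changing the initial conditions does not change which events have probability zero.
\end{enumerate}
\end{Lemma}

Lemma~\ref{lem:regular} is proved in Appendix~\ref{app:regular}. By part 2, we may and do take all $c_v^k=1$ from now on. Our consistency theorems then hold for all initial conditions, with the same estimators. Let $\P_\theta$ be the resulting law. For an array of counts $s$ and a type $\alpha=(w,\gamma)$, define
\begin{equation}\label{eq:lik}
p^k(s;\alpha)\triangleq\frac{\gamma^k(1+w\cdot s^k)}{\sum_l\gamma^l(1+w\cdot s^l)},
\qquad
\Lik_{v,n}(\alpha)\triangleq\prod_{t<n}p^{\psi_{v,t}}(S_t;\alpha).
\end{equation}

Preferences are easy to estimate once the weights are known. For $k\neq0$ and a candidate $w\in\Delta_N$, consider the following odds ratio of Mantel-Haenszel form \cite{MH}:
\begin{equation}\label{eq:mh}
\hat\rho_{v,n}^k(w)\triangleq
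\frac{1+\sum_{t<n}\I\{\psi_{v,t}=k\}\,(1-q_t^k(w))}{1+\sum_{t<n}\I\{\psi_{v,t}=0\}\,q_t^k(w)},
\qquad
q_t^k(w)\triangleq\frac{1+w\cdot S_t^k}{2+w\cdot S_t^0+w\cdot S_t^k}.
\end{equation}

\begin{Lemma}[Preferences from Weights]\label{lem:mh}
For every $\theta$, $v$, and $k\neq0$, we have $\hat\rho_{v,n}^k(w_v)\to\gamma_v^k/\gamma_v^0$ $\P_\theta$-$a.s.$
\end{Lemma}

Lemma~\ref{lem:mh}, proved in Appendix~\ref{app:mh}, is a variant of the consistency result of \cite{TAAJest}. The difficulty lies in the weights. By Theorem~\ref{thm:impossible} below, distinguishing parameters two at a time is not enough. The next proposition separates whole neighborhoods of weights with a single event. Let $\Theta_B\triangleq\{(w,\gamma)\in\Theta:\min_k\gamma^k\geq1/B\}$.

\begin{Proposition}[Separation of Weights]\label{prop:separation}
Fix an agent $v$, an integer $B>K$, types $\theta_u\in\Theta_B$ for $u\neq v$, and distinct $w',w''\in\Delta_N$. There are relatively open sets $O'\ni w'$ and $O''\ni w''$, and an event $E$, such that for every $\alpha=(w,\gamma)\in\Theta_B$:
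\begin{enumerate}
\item If $w\in O'$, then $\P_{(\alpha,\theta_{-v})}(\Reg_B\setminus E)=0$.
\item If $w\in O''$, then $\P_{(\alpha,\theta_{-v})}(\Reg_B\cap E)=0$.
\end{enumerate}
\end{Proposition}

Proposition~\ref{prop:separation} is proved in Appendix~\ref{app:separation}. Just after each time $2^j$, we record the random surplus of declarations made by each agent $u\neq v$, and correlate it with what $v$ does next. The response is as small as the noise, so we must first subtract a forecast of $v$'s behavior that is equally precise. We construct a forecast that achieves this at a positive fraction of the times $2^j$.

The event $E$ depends on the other agents' types, which the observer does not know. However, these types cancel from Bayes' formula for $\theta_v$. Thus, they may be used in the proof although the estimator never sees them. Given a probability measure $\pi$ on $\Theta$, define
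\begin{equation}\label{eq:bayes}
\hat\theta_{v,n}=(\hat w_{v,n},\hat\gamma_{v,n})\triangleq
\frac{\int\alpha\,\Lik_{v,n}(\alpha)\,\pi(d\alpha)}{\int\Lik_{v,n}(\alpha)\,\pi(d\alpha)} .
\end{equation}

\begin{Theorem}[Learning without the Network I]\label{thm:general}
Let $\pi$ be any probability measure on $\Theta$. For every agent $v$, every $\theta_{-v}$, and $\pi$-almost every $\theta_v$ for which $W$ is irreducible,
\[
\P_\theta\Big(\lim_{n\to\infty}\hat\theta_{v,n}=\theta_v\Big)=1 .
\]
In particular, this holds whenever $W$ is irreducible and $\theta_v$ is an atom of $\pi$.
\end{Theorem}

Theorem~\ref{thm:general} is proved in Appendix~\ref{app:general}. Now choose $\pi$ to have an atom at every rational point of $\Theta$, and to dominate Lebesgue measure on $D\times\Delta_K^\circ$ for every face $D$ of $\Delta_N$. Let $\hat\phi_{v,n}$ maximize $\hat\gamma_{v,n}^k$ over $k$. Fubini's theorem gives the following consequence.

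\begin{Corollary}[A Universal Estimator]\label{cor:universal}
For every strongly connected directed graph on $V$, the following holds for all rational, and for Lebesgue-almost all real, choices of positive edge weights and preferences. Almost surely, for every $v$, we have $\hat\theta_{v,n}\to\theta_v$, and $\hat\phi_{v,n}=\phi_v$ for all large $n$. Hence, all the proportions $\Phi^k$ are eventually recovered exactly.
\end{Corollary}

\section{Analysis of Binary Opinions with Arbitrary Honesty Parameters}\label{sec:binary}

Corollary~\ref{cor:universal} does not yet cover every instance of the model in \cite{JMMS}, because the honesty parameter may be an unknown irrational number. We close this gap for $K=2$. We identify a type with the pair $(w_v,\rho_v)$, where $\rho_v\triangleq\gamma_v^1/\gamma_v^0$, so that $\phi_v=\I\{\rho_v>1\}$. In this section, we assume that
\begin{equation}\label{eq:assume}
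W\text{ is irreducible},\qquad w_u(u)>0\ \text{ and }\ \rho_u\neq1\quad\text{for all }u\in V .
\end{equation}
In words, the network is strongly connected, and every agent hears itself and has an inherent opinion.

\begin{Lemma}[Deterministic Directions]\label{lem:directions}
Under \eqref{eq:assume}:
\begin{enumerate}
\item There are deterministic $r^0,r^1\in\Delta_N^\circ$ such that $S_n^k/(\one\cdot S_n^k)=r^k+O(1/\log n)$ $a.s.$ for $k=0,1$.
\item If the Perron eigenvalue of $\diag(\rho)W$ is at most $1$, then $S_n^1/n\to0$ $a.s.$
\end{enumerate}
\end{Lemma}

For undirected networks, part 2 is due to \cite{TAAJdyn}. We need part 1 only as a tool, and we prove both parts in Appendix~\ref{app:directions}.

Part 1 implies that $\hat\rho_{v,n}(w)\triangleq\hat\rho^1_{v,n}(w)$ has a deterministic limit even when the candidate $w$ is wrong. So, we can attach one value of $\rho$ to each candidate and use a prior on the weights alone. We estimate this value from the whole history, but evaluate the likelihood only on an initial segment, short enough that the estimation error has no effect. For a probability measure $\nu$ on $\Delta_N$ and $m_n\triangleq\lfloor\sqrt{\log n}\rfloor$, define
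\begin{equation}\label{eq:plugin}
\check w_{v,n}\triangleq
\frac{\int w\,\Lik_{v,m_n}(w,\hat\rho_{v,n}(w))\,\nu(dw)}{\int\Lik_{v,m_n}(w,\hat\rho_{v,n}(w))\,\nu(dw)},
\qquad
\check\rho_{v,n}\triangleq\hat\rho_{v,n}(\check w_{v,n}).
\end{equation}

\begin{Theorem}[Learning without the Network II]\label{thm:binary}
For every $\theta$ satisfying \eqref{eq:assume}, and every agent $v$ such that $w_v$ is an atom of $\nu$, we have $(\check w_{v,n},\check\rho_{v,n})\to(w_v,\rho_v)$ $\P_\theta$-$a.s.$
\end{Theorem}

Theorem~\ref{thm:binary} is proved in Appendix~\ref{app:binary}. For unweighted graphs, let $\nu$ give equal mass to the $2^N-1$ uniform distributions on nonempty subsets of $V$. This yields our strengthening of \cite[Theorem 4 and Corollary 1]{JMMS}.

\begin{Corollary}[Every Graph and Every Majority]\label{cor:graph}
Consider the model of \cite{JMMS} on any connected undirected, or strongly connected directed, graph with a self-loop at each vertex. Let the inherent opinions be arbitrary, and let each agent have its own honesty parameter in $(1,\infty)$. Almost surely, for all large $n$ and all $v$,
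\[
\I\{\check\rho_{v,n}>1\}=\phi_v,\qquad
\frac1N\sum_{u\in V}\I\{\check\rho_{u,n}>1\}=\Phi,\qquad
\Big\{u:\check w_{v,n}(u)>\frac1{2N}\Big\}=\mathcal N_v .
\]
Moreover, $\max(\check\rho_{v,n},1/\check\rho_{v,n})$ converges $a.s.$ to the honesty parameter of $v$.
\end{Corollary}

\section{Analysis of the Exceptional Cases}\label{sec:exceptions}

Theorem~\ref{thm:general} with a two-point prior shows that distinct parameter values with irreducible networks have mutually singular laws. One might therefore expect a better estimator to work for all of them. We now show that none does.

Let $K=2$ and $N=3$. A positive matrix $R$ specifies all types through $R=\diag(\rho)W$, so that $\rho$ is its vector of row sums. Put
\begin{gather*}
r\triangleq(0.8,\,0.1,\,0.1)^{\top},\qquad
\eta_\omega\triangleq(\tfrac12,-2,-2)^{\top}\cos\omega+(0,\sqrt5,-\sqrt5)^{\top}\sin\omega,\\
R_*\triangleq0.33\,I+0.27\,r\one^{\top},\qquad
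R_\omega\triangleq R_*-0.06\,\diag(r)\,\eta_\omega\eta_\omega^{\top}.
\end{gather*}
The matrices $R_*$ and $R_0$ are positive, with row sums $(0.978,0.411,0.411)$ and $(1.062,0.369,0.369)$, respectively. So $\Phi=0$ for $R_*$, and we can fix $\omega_0\in(0,1)$ such that $R_\omega$ is positive, with $\rho_1>1>\max(\rho_2,\rho_3)$ and thus $\Phi=1/3$, for all $\omega\in[0,\omega_0]$. All these networks come from undirected weighted graphs, since $\diag(r)^{-1}R$ is symmetric. Denote the laws by $\P_*$ and $\P_\omega$.

\begin{Theorem}[Limits of Learning]\label{thm:impossible}
Let $K=2$ and $N=3$.
\begin{enumerate}
\item If $E_n\in\F_n$ and $\P_*(E_n)\to0$, then $\int_0^{\omega_0}\P_\omega(E_n)\,d\omega\to0$. Consequently, no estimator converges to $\Phi$ in probability for all undirected weighted networks and preferences satisfying \eqref{eq:assume}.
\item There are two parameter values with reducible networks that have different values of $\Phi$ and mutually absolutely continuous laws.
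\end{enumerate}
\end{Theorem}

Theorem~\ref{thm:impossible} is proved in Appendix~\ref{app:impossible}. The intuition is that $R_*$ has the double eigenvalue $0.33$, which exceeds half of its Perron eigenvalue $0.6$. Early noise therefore selects a direction in the corresponding plane, and the counts drift along it forever. The observer cannot tell whether this direction was chosen by chance or built into the network, as it is in $R_\omega$. There is no conflict with Theorem~\ref{thm:general}, because varying $\omega$ changes the types of several agents together.

\section{Conclusion and Future Work}\label{sec:conclusion}

We showed that an observer does not need the social network in order to correct for social pressure. With binary opinions on connected unweighted graphs with self-loops, this is true without exception. With any number of opinions on strongly connected weighted networks, it is true outside a null set, which cannot in general be empty.

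Several questions remain. Firstly, our theorems assert consistency only. We prove no rates, and we do not claim that \eqref{eq:bayes} and \eqref{eq:plugin} are practical for large populations. Secondly, we do not describe the exceptional set in Theorem~\ref{thm:general}. This matters for undirected graphs with irrational weights, since symmetry can confine them to a null set of directed networks. Finally, we do not know whether Theorem~\ref{thm:binary} holds for three or more opinions, because the proof of Lemma~\ref{lem:directions} uses a monotonicity that is special to two.

\appendices

\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

\underline{Part 1:} Fix $k$, and let $\Lambda_{v,n}=\sum_{t<n}p_{v,t}^k$. The denominator in \eqref{eq:model} is of order $n$, so $p_{v,n}^k\asymp(1+w_v\cdot S_n^k)/n$. Hence $\Lambda_{v,n}\to\infty$, and (M) gives $S_{v,n}^k/\Lambda_{v,n}\to1$ $a.s.$ Thus, there are $a,A>0$ such that, $a.s.$ for all large $n$ and all $v$,
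\[
\frac an\,w_v\cdot\Lambda_n\leq\Lambda_{v,n+1}-\Lambda_{v,n}\leq\frac An\,w_v\cdot\Lambda_n .
\]
Let $\underline\Lambda_n$ and $\overline\Lambda_n$ be the smallest and largest entries of $\Lambda_n$. For large $n$, it follows that
\[
\underline\Lambda_{n+1}\geq(1+a/n)\underline\Lambda_n,\qquad
\overline\Lambda_{2n}\leq e^A\,\overline\Lambda_n,\qquad
\Lambda_{v,2n}\geq\tfrac a2\,w_v(u)\Lambda_{u,n}.
\]
The first inequality gives polynomial growth. Iterating the third along paths of length at most $N$ gives $\underline\Lambda_{2^Nn}\geq a'\,\overline\Lambda_n$ for some $a'>0$. The second then gives $\underline\Lambda_{2^Nn}\geq a'e^{-A(N+1)}\overline\Lambda_{2^{N+1}n}$. Since both sequences increase, $\overline\Lambda_n/\underline\Lambda_n$ is bounded.

\underline{Part 2:} Let $\tilde p_{v,n}^k$ be computed from other initial conditions. On $\Reg_B$, we have $\tilde p_{v,n}^k/p_{v,n}^k=1+O(1/(w_v\cdot S_n^k))$. The squared Hellinger distance at time $n$ is at most
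\[
\sum_{v,k}p_{v,n}^k\Big(\frac{\tilde p_{v,n}^k}{p_{v,n}^k}-1\Big)^2
=O\Big(\sum_{v,k}\frac1{n\,w_v\cdot S_n^k}\Big)=O(n^{-1-1/B}).
\]
Part 1 and (H) give absolute continuity in both directions.

\section{Proof of Lemma~\ref{lem:mh}}\label{app:mh}

Put $x_l=1+w_v\cdot S_t^l\geq1$. For $w=w_v$, the summands at time $t$ in the numerator and denominator of \eqref{eq:mh} lie in $[0,1]$ and have conditional means $\gamma_v^kb_t$ and $\gamma_v^0b_t$, where
\[
b_t=\frac{x_0x_k}{(x_0+x_k)\sum_l\gamma_v^lx_l}\geq\frac1{2(t+K)}.
\]
Since $\sum_tb_t=\infty$, the claim follows from (M).

\section{Proof of Proposition~\ref{prop:separation}}\label{app:separation}

Throughout, $\alpha=(w,\gamma)\in\Theta_B$ is the type of $v$. The constants $C$, and those implied by $O(\cdot)$ and $\asymp$, are deterministic and depend only on $N,K,B$. A subscript $\delta$ also allows dependence on the number $\delta$ below.

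\subsection{A Single Window}

Let $\delta\leq1/2$ be a power of two, to be fixed later. Window $j$ starts at $n=2^j$. It is \emph{active} if $\delta n^{1/B}\geq1$ and $S_n$ is $B$-regular. In this subsection, we consider one active window, and all expectations are conditional on $\F_n$. Put
\[
m=\delta n,\qquad I=\{n,\dots,n+m-1\},\qquad I'=I+m,\qquad s_k=S_{v,n}^k,\qquad\sigma=\sqrt{\min(s_0,s_1)} .
\]
Then $n^{1/(2B)}\leq\sigma\leq\sqrt n$. Write $p_u^k(s)=p^k(s;\theta_u)$, where $\theta_v=\alpha$. Define the noiseless path by $\bar S_n=S_n$ and $\bar S_{u,t+1}^k=\bar S_{u,t}^k+p_u^k(\bar S_t)$. The actual and noiseless behavior of $v$ in $I'$ are measured by
\[
A^k=\sum_{t\in I'}\I\{\psi_{v,t}=k\},\qquad
\bar A^k=\sum_{t\in I'}p_v^k(\bar S_t),\qquad
Y=\sigma\log\frac{1+A^1}{1+A^0},\qquad
U(\alpha)=\sigma\log\frac{\bar A^1}{\bar A^0}.
\]
The instrument is the mean-zero vector $X=(X_u)_{u\neq v}$, where
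\[
X_u=\frac\sigma m\sum_{t\in I}\zeta_{u,t},\qquad
\zeta_{u,t}=\frac{\I\{\psi_{u,t}=1\}}{p_u^1(S_t)}-\frac{\I\{\psi_{u,t}=0\}}{p_u^0(S_t)} .
\]
Finally, let
\[
a(x)=\frac{\sigma^2}{x\cdot S_n^0}+\frac{\sigma^2}{x\cdot S_n^1},\qquad
g(w)=\big(a(w)\,w(u)\big)_{u\neq v}.
\]
The variables $X,Y$ and the functions $U,g$ are determined by the declarations and $\theta_{-v}$. The two functions are $\F_n$-measurable.

\begin{Lemma}[Linear Response]\label{lem:window}
In an active window:
\begin{enumerate}
\item $|g(w)|\leq C$ and $|g(w)-g(\tilde w)|\asymp|w-\tilde w|$ for distinct $w,\tilde w\in\Delta_N$.
\item $|U(\alpha)-U(\tilde\alpha)|\leq C\sigma|\alpha-\tilde\alpha|$ for $\alpha,\tilde\alpha\in\Theta_B$.
\item There is an $\F_{2n}$-measurable variable $G$, depending on $\alpha$, such that
\[
\E|Y-U(\alpha)-G|\leq C_\delta\frac{\log n}\sigma,\qquad
\E[G^2]+\E[|X|^4]\leq C_\delta,\qquad
\E[XG]=g(w)+O(\delta).
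\]
\end{enumerate}
\end{Lemma}

\begin{IEEEproof}
\underline{Part 1:} Regularity gives $1/B\leq a(w)\leq2B$. On the convex set $\{x\geq0:1/B\leq\one\cdot x\leq2B\}$, it also gives
\[
-\partial_ua(x)=\sum_{k=0}^1\frac{\sigma^2S_{u,n}^k}{(x\cdot S_n^k)^2}\asymp1\qquad\text{for all }u\in V.
\]
This proves the upper bounds. For the lower bound, put $x=a(w)w$ and $\tilde x=a(\tilde w)\tilde w$. Since $a$ is homogeneous of degree $-1$, we have $a(x)=a(\tilde x)=1$. The mean value theorem yields $|x(v)-\tilde x(v)|\leq C\sum_{u\neq v}|x(u)-\tilde x(u)|$. As $w=x/(\one\cdot x)$, we obtain $|w-\tilde w|\leq C|x-\tilde x|\leq C|g(w)-g(\tilde w)|$.

\underline{Part 2:} Let $n\leq t\leq n+2m$. In both $S_t$ and $\bar S_t$, each agent's counts sum to $t$. Hence $p_u^k(s)\asymp(1+w_u\cdot s^k)/n$ for both arrays. Gr\"onwall's inequality bounds $\sum_u\bar S_{u,t}^k$ and $\E\sum_uS_{u,t}^k$ by $Cs_k$. Since counts do not decrease, we get
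\begin{equation}\label{eq:size}
p_u^k(\bar S_t)\asymp\frac{s_k}n,\qquad
p_u^k(S_t)\geq\frac{s_k}{Cn},\qquad
\E\,p_u^k(S_t)\leq\frac{Cs_k}n,\qquad
1\leq\frac{\bar S_{u,t}^k}{S_{u,n}^k}\leq1+C\delta .
\end{equation}
Let $e_t=\max_{u,k}|\bar S_{u,t}^k(\alpha)-\bar S_{u,t}^k(\tilde\alpha)|/s_k$. By \eqref{eq:lik} and \eqref{eq:size}, the logarithms of the probabilities along the two noiseless paths differ by at most $C(e_t+|\alpha-\tilde\alpha|)$. So $e_{t+1}\leq e_t+C(e_t+|\alpha-\tilde\alpha|)/n$, and $e_t\leq C|\alpha-\tilde\alpha|$. Hence $\log\bar A^k$ is $C$-Lipschitz in $\alpha$.

\underline{Part 3:} Put $D_t=S_t-\bar S_t$ and $M_{u,t}^k=\sum_{i=n}^{t-1}(\I\{\psi_{u,i}=k\}-p_u^k(S_i))$, so that
\[
D_t=M_t+\sum_{i=n}^{t-1}\big(p(S_i)-p(\bar S_i)\big).
\]
We use the norm $\|D\|=\max_{u,k}|D_u^k|/\sqrt{s_k}$. Let $Z$ and $\bar Z$ be the denominators in \eqref{eq:lik} of $p_u^k(S_t)$ and $p_u^k(\bar S_t)$. They do not depend on $k$, and
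\begin{equation}\label{eq:ratio}
\frac{p_u^k(S_t)}{p_u^k(\bar S_t)}-1
=\frac{\bar Z}Z\cdot\frac{w_u\cdot D_t^k}{1+w_u\cdot\bar S_t^k}+\frac{\bar Z-Z}Z .
\end{equation}
Here $Z\asymp n$, $\bar Z/Z=1+O(\delta)$, and $|\bar Z-Z|\leq\sqrt n\,\|D_t\|$. So, both terms on the right are $O(\|D_t\|/\sqrt{s_k})$, and $\|p(S_t)-p(\bar S_t)\|\leq C\|D_t\|/n$. By \eqref{eq:size}, $\E\|M_t\|^2\leq C\delta$. Gr\"onwall's inequality in $L^2$ now gives
\begin{equation}\label{eq:L2}
(\E\|D_t\|^2)^{1/2}\leq C\delta^{1/2},\qquad(\E\|D_t-M_t\|^2)^{1/2}\leq C\delta^{3/2}.
\end{equation}

Define $\epsilon_k=A^k/\bar A^k-1$ and $G=\sigma(\epsilon_1-\epsilon_0)$. Since $\bar A^k\asymp\delta s_k$ and $A^k-\bar A^k=D_{v,n+2m}^k-D_{v,n+m}^k$, we have $\E[\epsilon_k^2]\leq C/(\delta s_k)$, and so $\E[G^2]\leq C/\delta$. Consider $|\log((1+A^k)/\bar A^k)-\epsilon_k|$. When $\epsilon_k\geq-1/2$, this is at most $C(\epsilon_k^2+1/\bar A^k)$. The complementary event has probability at most $4\E[\epsilon_k^2]$, and there it is at most $1+\log n$. Its mean is therefore at most $C\log n/(\delta s_k)$, which proves the first claim.

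By \eqref{eq:size}, both $|\zeta_{u,t}|$ and $\E[\zeta_{u,t}^2\mid\F_t]$ are at most $Cn/\sigma^2$. Hence $\E[X_u^2]\leq C/\delta$. Rosenthal's martingale inequality \cite[Theorem 2.12]{HallHeyde} states that $\E[(\sum_t\zeta_{u,t})^4]\leq C\,\E[(\sum_t\E[\zeta_{u,t}^2\mid\F_t])^2]+C\sum_t\E[\zeta_{u,t}^4]$. It gives $\E[X_u^4]\leq C(\delta^{-2}+\delta^{-3}\sigma^{-2})\leq C_\delta$, which completes the second claim.

For the third claim, write
\[
\epsilon_k=\frac{M_{v,n+2m}^k-M_{v,n+m}^k}{\bar A^k}
+\sum_{t\in I'}\frac{p_v^k(\bar S_t)}{\bar A^k}\Big(\frac{p_v^k(S_t)}{p_v^k(\bar S_t)}-1\Big).
\]
By \eqref{eq:size} and $\delta s_k\geq1$, we have $p_v^k(\bar S_t)/\bar A^k=(1+O(\delta))/m$ and $1+w\cdot\bar S_t^k=(1+O(\delta))\,w\cdot S_n^k$. Substitute \eqref{eq:ratio}, drop the factors $1+O(\delta)$, and replace $w\cdot D_t^k$ by $w\cdot M_t^k$. For $k=0,1$, each change costs $O(\delta^{3/2}/\sigma)$ in $L^2$, by \eqref{eq:L2}. The terms $(\bar Z-Z)/Z$ then cancel from $\epsilon_1-\epsilon_0$, leaving
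\[
G=G'+\frac\sigma m\sum_{t\in I'}\Big(\frac{w\cdot M_t^1}{w\cdot S_n^1}-\frac{w\cdot M_t^0}{w\cdot S_n^0}\Big)+G'',
\]
where $\E[G'\mid\F_{n+m}]=0$ and $\E[(G'')^2]\leq C\delta^3$. Since $X$ is $\F_{n+m}$-measurable, $\E[XG']=0$. By the Cauchy-Schwarz inequality, $\E[XG'']=O(\delta)$. Lastly, the conditional independence of the declarations gives
\[
\E[X_uM_{u',t}^1]=-\E[X_uM_{u',t}^0]=\sigma\,\I\{u'=u\}\qquad(t\in I').
\]
Thus, the middle term contributes exactly $a(w)w(u)$ to $\E[X_uG]$.
\end{IEEEproof}

\subsection{Combining the Windows}

We now index the above objects by $j\geq1$, set them to zero in inactive windows, and write $\E_j=\E[\,\cdot\mid\F_{2^j}]$. On $\Reg_B$, only finitely many windows are inactive.

Let $d_j=g_j(w')-g_j(w'')$ and $\bar g_j=(g_j(w')+g_j(w''))/2$. Then $d_j\cdot(g_j(w)-\bar g_j)$ equals $|d_j|^2/2$ at $w'$ and $-|d_j|^2/2$ at $w''$. By part 1 of Lemma~\ref{lem:window}, there are $\eta>0$ and neighborhoods $O',O''$, all deterministic and independent of $\delta$, such that this quantity is at least $2\eta$ on $O'$ and at most $-2\eta$ on $O''$ in every active window. By part 3, we can fix $\delta$ so small that, in every active window,
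\begin{equation}\label{eq:sign}
d_j\cdot(\E_j[X_jG_j]-\bar g_j)\ \begin{cases}\geq\eta,&w\in O',\\ \leq-\eta,&w\in O''.\end{cases}
\end{equation}
Part 3 also shows that $\sum_j|Y_j-U_j(\alpha)-G_j|$ has finite mean. Applying (M) to $\sum_j(|G_j|-\E_j|G_j|)$, we conclude that $a.s.$
\begin{equation}\label{eq:loss}
\sum_{j\leq J}|Y_j-U_j(\alpha)|\leq C_\delta J\qquad\text{for all large }J.
\end{equation}

\emph{The forecast.} Put $\chi(y)=1/(1+y^2)\geq e^{-|y|}$. Let $\mu_1$ be the uniform distribution on $\Theta_B$, and define probability measures recursively by
\[
b_j=\int\chi(Y_j-U_j(\tilde\alpha))\,\mu_j(d\tilde\alpha),\qquad
\mu_{j+1}(d\tilde\alpha)=b_j^{-1}\chi(Y_j-U_j(\tilde\alpha))\,\mu_j(d\tilde\alpha).
\]
Then $\mu_j$ is $\F_{2^j}$-measurable. Since $\Theta_B$ is compact and convex, the ball of radius $2^{-J}$ around $\alpha$ has $\mu_1$-measure at least $e^{-CJ}$. On this ball, $|U_j(\tilde\alpha)-U_j(\alpha)|\leq C$ for all $j\leq J$, by part 2 of Lemma~\ref{lem:window}. So, \eqref{eq:loss} gives a constant $\kappa>0$, depending only on $N,K,B,\delta$, such that for all large $J$,
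\[
\prod_{j\leq J}b_j=\int\prod_{j\leq J}\chi(Y_j-U_j(\tilde\alpha))\,\mu_1(d\tilde\alpha)\geq\kappa^J .
\]
By the inequality of arithmetic and geometric means, $\sum_{j\leq J}b_j\geq\kappa J$.

For $L\geq1$, let $h(y)=L\arctan(y/L)$. Then $|h|\leq2L$, $\chi\leq h'\leq1$, and $|h''|\leq1/L$. The quantity
\[
H_j=\int h'(U_j(\alpha)-U_j(\tilde\alpha))\,\mu_j(d\tilde\alpha)\geq0
\]
is at least $b_j-|Y_j-U_j(\alpha)|/L$. Therefore, $a.s.$
\begin{equation}\label{eq:hits}
\liminf_{J\to\infty}\frac1J\sum_{j\leq J}H_j\geq\kappa-\frac{C_\delta}L .
\end{equation}

\emph{The test.} Define
\[
T_j=\int\Big[(d_j\cdot X_j)\,h(Y_j-U_j(\tilde\alpha))-(d_j\cdot\bar g_j)\,h'(Y_j-U_j(\tilde\alpha))\Big]\mu_j(d\tilde\alpha),
\]
and let $E$ be the event that $\sum_{j\leq J}T_j\to+\infty$. Neither depends on $\alpha$. Fix $\tilde\alpha$, and put $y=U_j(\alpha)-U_j(\tilde\alpha)$, which is $\F_{2^j}$-measurable. The bounds on $h$ give
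\begin{align*}
|h(Y_j-U_j(\tilde\alpha))-h(y+G_j)|&\leq2\sqrt{L\,|Y_j-U_j(\alpha)-G_j|},\\
|h(y+G_j)-h(y)-h'(y)G_j|&\leq\min(|G_j|,G_j^2/L)\leq|G_j|^{3/2}/\sqrt L,\\
|h'(Y_j-U_j(\tilde\alpha))-h'(y)|&\leq|Y_j-U_j(\alpha)|/L .
\end{align*}
Multiply the first two lines by $|X_j|$, and apply H\"older's inequality with exponents $(2,2)$ and $(4,4/3)$, respectively. Using part 3 of Lemma~\ref{lem:window} and $\E_j[X_j]=0$, we obtain
\[
\E_j[T_j]=H_j\;d_j\cdot(\E_j[X_jG_j]-\bar g_j)+O_\delta(L^{-1/2})+o(1)
\]
as $j\to\infty$ with $L$ fixed. Since $\E_j[T_j^2]\leq C_\delta L^2$, (M) gives $\sum_{j\leq J}(T_j-\E_j[T_j])=o(J)$ $a.s.$ If $w\in O'$, then \eqref{eq:sign} and \eqref{eq:hits} show that, $a.s.$ on $\Reg_B$,
\[
\liminf_{J\to\infty}\frac1J\sum_{j\leq J}T_j\geq\eta\Big(\kappa-\frac{C_\delta}L\Big)-\frac{C_\delta}{\sqrt L}.
\]
The constants do not depend on $L$ or $\alpha$, so we can fix $L$ to make the right side positive. If $w\in O''$, the same bound holds for $-T_j$. This proves both parts.

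\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Fix $v$ and $\theta_{-v}$. Draw $\alpha=(w,\gamma)$ from $\pi$, and then draw the declarations from $\P_{(\alpha,\theta_{-v})}$. Given $\alpha$, the history before time $n$ has probability $\Lik_{v,n}(\alpha)\prod_{u\neq v}\Lik_{u,n}(\theta_u)$. The product over $u\neq v$ does not involve $\alpha$. Hence $\hat\theta_{v,n}=\E[\alpha\mid\F_n]$, which converges $a.s.$ to $\E[\alpha\mid\F_\infty]$.

Let $\tilde\alpha=(\tilde w,\tilde\gamma)$ be a conditionally independent copy of $\alpha$ given $\F_\infty$. It has the same joint law with the declarations as $\alpha$. Take any $B>K$ such that $\theta_u\in\Theta_B$ for all $u\neq v$. Countably many of the sets $O'\times O''$ from Proposition~\ref{prop:separation} cover $\{(w',w''):w'\neq w''\}$. For each of them, the event
\[
\Reg_B\cap\{\alpha,\tilde\alpha\in\Theta_B,\ w\in O',\ \tilde w\in O''\}
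\]
is contained, up to null sets, both in $E$ and in its complement. So, it is null. Taking the union over these sets and over $B$ shows that $w=\tilde w$ $a.s.$ on $\Reg$. By Lemma~\ref{lem:mh}, we then have $\gamma^k/\gamma^0=\lim_n\hat\rho_{v,n}^k(w)=\tilde\gamma^k/\tilde\gamma^0$ for all $k\neq0$. Thus, $\alpha=\tilde\alpha$ $a.s.$ on $\Reg$.

Since $\Reg\in\F_\infty$, the conditional law of $\alpha$ given $\F_\infty$ is a point mass $a.s.$ on $\Reg$. Hence $\hat\theta_{v,n}\to\alpha$ $a.s.$ on $\Reg$. By Fubini's theorem, $\P_{(\alpha,\theta_{-v})}(\Reg\cap\{\hat\theta_{v,n}\not\to\alpha\})=0$ for $\pi$-almost every $\alpha$. Lemma~\ref{lem:regular} finishes the proof.

\section{Proof of Lemma~\ref{lem:directions}}\label{app:directions}

We use the comparison method for monotone systems (cf.\ \cite{Smith}). Let $\varsigma(y)=1/(1+e^{-y})$, with inverse $\logit$. Functions and inequalities act entrywise on vectors. Let $\Lambda_n^k=\sum_{t<n}(p_{v,t}^k)_{v\in V}$ and $x_n=\logit(\Lambda_n^1/n)$. By Lemma~\ref{lem:regular} and (M), there is $a.s.$ some $b>0$ with $S_{v,n}^k=\Lambda_{v,n}^k(1+O(n^{-b}))$. So, it suffices to treat $\Lambda_n^k$. Moreover, $\Lambda_n^0+\Lambda_n^1=n\one$, and hence
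\[
|\logit p_{v,n}^1-F_v(x_n)|\leq\varepsilon_n=O(n^{-b}),\qquad\text{where}\quad
F_v(x)\triangleq\log\rho_v+\logit(w_v\cdot\varsigma(x)).
\]
The map $F$ is monotone. With $\beta=\varsigma(z+s\one)$ and $\mu=w_v\cdot\beta$, we have
\begin{equation}\label{eq:jensen}
\frac d{ds}\big(F_v(z+s\one)-z_v-s\big)
=-\frac{\sum_uw_v(u)(\beta_u-\mu)^2}{\mu(1-\mu)}
\leq-w_v(v)\frac{(\beta_v-\mu)^2}{\mu(1-\mu)} .
\end{equation}

Suppose that $x_n\leq z+s\one$ and $F(z+s\one)\leq z+(s-\kappa)\one$, where $\kappa,\varepsilon_n\in[0,1]$. We claim that
\begin{equation}\label{eq:compare}
x_{n+1}\leq z+\Big(s-\frac\kappa{e(n+1)}+\frac{e\,\varepsilon_n}{n+1}\Big)\one .
\end{equation}
Indeed, with $a=1/(n+1)$, $y=z_v+s$, and $d=\varepsilon_n-\kappa$, we have $\varsigma(x_{v,n+1})\leq(1-a)\varsigma(y)+a\varsigma(y+d)$. Since $|d|\leq1$ and $|(\log\varsigma')'|\leq1$, the mean value theorem shows that the right side is $\varsigma(y+\vartheta ad)$ for some $\vartheta\in[1/e,e]$. This proves \eqref{eq:compare}.

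Let $\lambda$ and $r\in\Delta_N^\circ$ be the Perron eigenvalue and right eigenvector of $R=\diag(\rho)W$. Let $\lambda'$ and $r'$ be those of $\diag(\rho)^{-1}W$. For $z=\log r$,
\begin{equation}\label{eq:perron}
\lim_{s\to-\infty}\big(F_v(z+s\one)-z_v-s\big)=\log\lambda .
\end{equation}

\underline{Case 1: $\lambda\leq1$.} Take $z=\log r$. There is $c\in(0,1)$ such that $F(z+s\one)\leq z+(s-c\min(e^s,1))\one$ for all real $s$. For $\lambda<1$, this is immediate from \eqref{eq:jensen} and \eqref{eq:perron}. For $\lambda=1$, we have $w_v\cdot r=r_v/\rho_v\neq r_v$. The right side of \eqref{eq:jensen} is then asymptotic to a negative multiple of $e^s$ as $s\to-\infty$, and the bound follows by integration.

By \eqref{eq:compare}, $\max_v(x_{v,n}-z_v)$ is bounded above. So, the sequence $s_n=\max_v(x_{v,n}-z_v)+\sum_{t\geq n}e\,\varepsilon_t/(t+1)$ eventually satisfies $s_{n+1}\leq s_n-c'e^{s_n}/n$ for some $c'>0$. Hence $e^{-s_{n+1}}\geq e^{-s_n}+c'/n$, and $\Lambda_n^1/n=O(1/\log n)$. This proves part 2, and part 1 for $k=0$ with $r^0=\one/N$.

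It also gives $\Lambda_{n+1}^1-\Lambda_n^1=R\Lambda_n^1/n+O(|\Lambda_n^1|/(n\log n))$. Let $\ell$ be the left Perron vector with $\ell\cdot r=1$, and put $y_n=\Lambda_n^1/(\ell\cdot\Lambda_n^1)-r\in\ell^\perp$. Then
\[
y_{n+1}=y_n+\frac1n(R-\lambda I)y_n+O\Big(\frac1{n\log n}\Big).
\]
By the Perron-Frobenius theorem, all eigenvalues of $R-\lambda I$ on $\ell^\perp$ have negative real part. In a suitable Euclidean norm, we therefore have $\|y_{n+1}\|\leq(1-c''/n)\|y_n\|+O(1/(n\log n))$ with $c''>0$. Thus, $y_n=O(1/\log n)$, and we may take $r^1=r$.

\underline{Case 2: $\lambda'\leq1$.} Exchange the two opinions in Case 1.

\underline{Case 3: $\lambda,\lambda'>1$.} By \eqref{eq:perron} and its mirror image, for large $s$ the points $\underline x=\log r-s\one$ and $\overline x=-\log r'+s\one$ satisfy $\underline x\leq\overline x$, $F(\underline x)\geq\underline x$, and $F(\overline x)\leq\overline x$. Monotone iteration gives a deterministic fixed point $z$ of $F$. At $s=0$, we have $\beta_v\neq\mu$ in \eqref{eq:jensen}, because $\rho_v\neq1$. So, there is $c\in(0,1)$ with $F(z+s\one)\leq z+(s-c\min(s,1))\one$ for all $s\geq0$.

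By \eqref{eq:compare}, $s_n=\max(0,\max_v(x_{v,n}-z_v))$ is bounded and satisfies $s_{n+1}\leq(1-c'/n)s_n+O(n^{-1-b})$ for some $c'>0$. Hence it decays polynomially. Exchanging the opinions gives the same bound for $z-x_n$. Part 1 follows, with $r^1$ and $r^0$ proportional to $\varsigma(z)$ and $\one-\varsigma(z)$.

\section{Proof of Theorem~\ref{thm:binary}}\label{app:binary}

Define the deterministic, continuous, and positive function
\[
\rho^*(w)=\rho_v\,\frac{(w_v\cdot r^1)(w\cdot r^0)}{(w_v\cdot r^0)(w\cdot r^1)},\qquad w\in\Delta_N,
\]
and note that $\rho^*(w_v)=\rho_v$. We first show that $a.s.$
\begin{equation}\label{eq:uniform}
\sup_{w\in\Delta_N}|\log\hat\rho_{v,n}(w)-\log\rho^*(w)|=O(1/\log n).
\end{equation}
We work on $\Reg_B$. Since $K=2$, the function $q_t^1(w)=(1+w\cdot S_t^1)/(t+2)$ is affine in $w$. The conditional means of the two summands in \eqref{eq:mh} are at most $1$, and are eventually at least a constant multiple of $t^{1/B-1}$, uniformly in $w$. Applying (M) at the $N$ vertices of $\Delta_N$ shows that the numerator and denominator equal their compensators up to a factor $1+O(n^{-1/(3B)})$, uniformly in $w$. The times $t<n^{1/(2B)}$ contribute a fraction $O(n^{-1/(2B)})$ of each compensator. At all later times, Lemma~\ref{lem:directions} shows that the ratio of the two conditional means is
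\[
\rho_v\,\frac{(1+w_v\cdot S_t^1)(1+w\cdot S_t^0)}{(1+w_v\cdot S_t^0)(1+w\cdot S_t^1)}=\rho^*(w)\big(1+O(1/\log n)\big),
\]
again uniformly in $w$. This proves \eqref{eq:uniform}.

Let $\pi^*$ be the law of $(w,\rho^*(w))$ when $w$ has law $\nu$. This prior depends on $\theta$ but is not random, and $\theta_v$ is one of its atoms. By Theorem~\ref{thm:general}, the posterior mean of $w$ under $\pi^*$ at time $m_n$ converges to $w_v$ $a.s.$ The function $\log\Lik_{v,m}(w,\rho)$ is $m$-Lipschitz in $\log\rho$. So, by \eqref{eq:uniform}, replacing $\rho^*(w)$ by $\hat\rho_{v,n}(w)$ multiplies $\Lik_{v,m_n}$ by $\exp(O(m_n/\log n))=1+o(1)$, uniformly in $w$. Hence $\check w_{v,n}\to w_v$. Finally, \eqref{eq:uniform} and the continuity of $\rho^*$ give $\check\rho_{v,n}\to\rho_v$.

\section{Proof of Theorem~\ref{thm:impossible}}\label{app:impossible}

\underline{Part 1:} Fix $\omega\in[0,\omega_0]$. Until the last step, all estimates hold $\P_\omega$-$a.s.$, and $\tilde O(n^a)$ means $O(n^{a+\varepsilon})$ for every $\varepsilon>0$. Put $\eta=\eta_\omega$ and $\eta'=\eta_{\omega+\pi/2}$. The vectors $\one,\eta,\eta'$ are orthonormal for the inner product $\sum_vr_vx_vy_v$. They are left eigenvectors of $R_\omega$, with eigenvalues $0.6$, $0.27$, and $0.33$. Write
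\[
T_n=\one\cdot S_n^1,\qquad Y_n=\eta\cdot S_n^1,\qquad Y_n'=\eta'\cdot S_n^1,
\]
so that $S_{v,n}^1=r_v(T_n+\eta_vY_n+\eta_v'Y_n')$. Let $\psi_n=(\psi_{v,n})_v$, $p_n=(p_{v,n}^1)_v$, and $\xi_n=\psi_n-p_n$. Fractions with a zero denominator are read as zero, which affects finitely many terms below.

\emph{Growth rates.} By \eqref{eq:model},
\begin{equation}\label{eq:linear}
p_n=R_\omega S_n^1/n+O(1/n+T_n^2/n^2).
\end{equation}
Lemmas~\ref{lem:regular} and~\ref{lem:directions} give $T_n\to\infty$ and $T_n=o(n)$. So $\one\cdot p_n=(0.6+o(1))T_n/n$. By (M), the compensator of $T_n$ grows by a factor $1+(0.6+o(1))/n$ at step $n$, whence $T_n=n^{0.6+o(1)}$. The error in \eqref{eq:linear} is thus $\tilde O(n^{-0.8})$. Using (M) again,
\[
S_{n+1}^1=(I+R_\omega/n)S_n^1+f_n,\qquad\text{where}\quad\sum_{t<n}f_t=\tilde O(n^{0.3}).
\]
Project onto a left eigenvector with eigenvalue $a$, divide by $\prod_{1\leq t<n}(1+a/t)=C_an^a(1+O(1/n))$, and sum by parts. This gives finite random $\tau$ and $y'$ with
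\[
T_n=\tau n^{0.6}+\tilde O(n^{0.3}),\qquad Y_n=\tilde O(n^{0.3}),\qquad Y_n'=y'n^{0.33}+\tilde O(n^{0.3}).
\]
Here $\tau>0$, because $T_n=n^{0.6+o(1)}$. Consequently,
\begin{equation}\label{eq:pv}
p_{v,n}^1=0.6\,r_v\frac{T_n}n\big(1+O(n^{-0.27})\big)\asymp n^{-0.4}.
\end{equation}

\emph{A quadratic identity.} A Taylor expansion gives
\[
\frac{Y_{t+1}^2}{T_{t+1}}-\frac{Y_t^2}{T_t}
=\frac{2Y_t\,\eta\cdot\psi_t}{T_t}+\frac{(\eta\cdot\psi_t)^2}{T_t}-\frac{Y_t^2\,\one\cdot\psi_t}{T_t^2}+(\one\cdot\psi_t)\,\tilde O(t^{-0.9}).
\]
The last term is summable, since $T_t=O(t^{0.6})$. By \eqref{eq:linear} and \eqref{eq:pv}, the first three terms have conditional means
\[
0.54\frac{Y_t^2}{tT_t},\qquad\frac{0.6}t,\qquad-0.6\frac{Y_t^2}{tT_t},
\]
up to errors $\tilde O(t^{-1.1})$. The second and third terms have conditional variances $\tilde O(t^{-1.6})$, so their martingale parts are bounded by (M). Therefore,
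\begin{equation}\label{eq:ito}
\frac{Y_n^2}{T_n}=\sum_{t<n}\Big(\frac{2Y_t}{T_t}\,\eta\cdot\xi_t-0.06\frac{Y_t^2}{tT_t}\Big)+0.6\log n+O(1).
\end{equation}

\emph{The limit $y'$ is nonzero.} On the event $\{y'=0\}$, we have $Y_n'=\tilde O(n^{0.3})$. The same calculation then gives \eqref{eq:ito} for $Y'$ and $\eta'$, with $-0.06$ replaced by $2(0.33)-0.6=0.06$. Put $\Sigma_n=\sum_{t<n}(Y_t')^2/(tT_t)$. The martingale in this identity has predictable quadratic variation $O(1+\Sigma_n)$. So, by (M), for all large $n$,
\[
n(\Sigma_{n+1}-\Sigma_n)=(Y_n')^2/T_n\geq0.05\,\Sigma_n+1 .
\]
Thus, $\Sigma_n$ grows at least like $n^{0.05}$, contradicting $(Y_n')^2/T_n=\tilde O(1)$. Hence $y'\neq0$ $a.s.$

\emph{The likelihood ratio.} Let $\ell_n(\omega)$ be the logarithm of $d\P_\omega/d\P_*$ on $\F_n$. Let $p_{v,t}^*$ be the conditional probability of declaring $1$ under $R_*$. Since \eqref{eq:linear} also holds for $p^*$ and $R_*$, \eqref{eq:pv} gives
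\[
d_{v,t}\triangleq p_{v,t}^*/p_{v,t}^1-1=0.1\,\eta_vY_t/T_t+\tilde O(t^{-0.4})=\tilde O(t^{-0.3}).
\]
The contribution of agent $v$ at time $t$ to $\ell_n(\omega)$ is exactly
\[
\xi_{v,t}\,(\logit p_{v,t}^1-\logit p_{v,t}^*)+D_{\mathrm{KL}}(p_{v,t}^1\,\|\,p_{v,t}^*),
\]
where $D_{\mathrm{KL}}$ is the Kullback-Leibler divergence between Bernoulli laws. The difference of logits is $-0.1\,\eta_vY_t/T_t+\tilde O(t^{-0.4})$. Its error term is $\F_t$-measurable and produces martingale increments with conditional variances $\tilde O(t^{-1.2})$. The divergence is
\[
\tfrac12p_{v,t}^1d_{v,t}^2\big(1+\tilde O(t^{-0.3})\big)=0.003\,r_v\eta_v^2\frac{Y_t^2}{tT_t}+\tilde O(t^{-1.1}).
\]
Both kinds of errors have bounded sums. Summing over $v$ and $t$ and using \eqref{eq:ito}, we obtain
\[
\ell_n(\omega)=0.03\log n-0.05\,Y_n^2/T_n+O(1).
\]
Let $Q_n=((Y_n^2+(Y_n')^2)/T_n)^{1/2}$. Since $y'\neq0$, we have $Q_n\asymp n^{0.03}$. Hence, $\P_\omega$-$a.s.$,
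\begin{equation}\label{eq:envelope}
e^{\ell_n(\omega)}=O(\Gamma_n(\omega)),\qquad\text{where}\quad\Gamma_n(\omega)\triangleq Q_n\exp(-0.05\,Y_n^2/T_n).
\end{equation}

\emph{Averaging over $\omega$.} For a fixed history, $Q_n$ does not depend on $\omega$, and $Y_n^2/T_n=Q_n^2\cos^2(\omega-\varphi_n)$ for an angle $\varphi_n$ determined by the history. Therefore,
\[
\int_0^{\omega_0}\Gamma_n(\omega)\,d\omega\leq C_0\triangleq\sup_{x\geq0}\int_0^{2\pi}x\,e^{-0.05x^2\cos^2\omega}\,d\omega<\infty .
\]
For any $C>0$, a change of measure and Fubini's theorem give
\[
\int_0^{\omega_0}\P_\omega(E_n)\,d\omega\leq\int_0^{\omega_0}\P_\omega\big(e^{\ell_n(\omega)}>C\,\Gamma_n(\omega)\big)\,d\omega+CC_0\,\P_*(E_n).
\]
Let $n\to\infty$ and then $C\to\infty$. The right side vanishes by \eqref{eq:envelope}, Fatou's lemma, and bounded convergence. This proves the first assertion.

If an estimator $\hat\Phi_n$ were consistent for all these networks, then $E_n=\{\hat\Phi_n>1/6\}$ would satisfy $\P_*(E_n)\to0$ and $\P_\omega(E_n)\to1$ for every $\omega\in[0,\omega_0]$. This contradicts the first assertion.

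\underline{Part 2:} Let agents 1 and 2 listen only to themselves, with $\rho_1=1/4$ and $\rho_2=4$. Apply part 2 of Lemma~\ref{lem:directions} to each of them alone, exchanging the opinions for agent 2. The compensator argument after \eqref{eq:linear} then shows that $S_{1,n}^1$ and $S_{2,n}^0$ are $n^{1/4+o(1)}$ $a.s.$ Give agent 3 either the weights $(\frac23,\frac13,0)$ and $\rho_3=2$, or the weights $(\frac13,\frac23,0)$ and $\rho_3=\frac12$. The two choices have different values of $\Phi$. Under either law, both give $p_{3,n}^1=\frac12+\tilde O(n^{-3/4})$. The squared Hellinger distances are therefore summable, and (H) applies in both directions.

\begin{thebibliography}{99}

\bibitem{JMMS} A.~Jadbabaie, A.~Makur, E.~Mossel, and R.~Salhab, ``Inference in opinion dynamics under social pressure,'' \emph{IEEE Trans. Autom. Control}, vol.~68, pp.~3377--3392, 2023. arXiv:2104.11172.

\bibitem{TAAJest} J.~Tang, A.~Adler, A.~Ajorlou, and A.~Jadbabaie, ``Estimating true beliefs in opinion dynamics with social pressure,'' arXiv:2310.17171.

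\bibitem{TAAJdyn} J.~Tang, A.~Adler, A.~Ajorlou, and A.~Jadbabaie, ``Stochastic opinion dynamics under social pressure in arbitrary networks,'' arXiv:2308.09275.

\bibitem{Ravazzi} C.~Ravazzi, F.~Dabbene, C.~Lagoa, and A.~V. Proskurnikov, ``Learning hidden influences in large-scale dynamical social networks: A data-driven sparsity-based approach,'' \emph{IEEE Control Syst.}, vol.~41, no.~5, pp.~61--103, 2021.

\bibitem{Wu} X.~Wu, G.~Zhong, Y.~C. Wang, and R.~Niu, ``Inferring private network structure from public opinions in two layer opinion dynamics,'' arXiv:2611.40460.

\bibitem{ACG} G.~Aletti, I.~Crimaldi, and A.~Ghiglietti, ``Synchronization of reinforced stochastic processes with a network-based interaction,'' \emph{Ann. Appl. Probab.}, vol.~27, 2017. arXiv:1607.08514.

\bibitem{Doob} J.~L. Doob, ``Application of the theory of martingales,'' in \emph{Le Calcul des Probabilit\'es et ses Applications}. Paris: CNRS, 1949.

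\bibitem{Sternby} J.~Sternby, ``On consistency for the method of least squares using martingale theory,'' \emph{IEEE Trans. Autom. Control}, vol.~22, 1977.

\bibitem{RS} H.~Rootz\'en and J.~Sternby, ``Consistency in least-squares estimation: A Bayesian approach,'' \emph{Automatica}, vol.~20, 1984.

\bibitem{LaiWei} T.~L. Lai and C.~Z. Wei, ``Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems,'' \emph{Ann. Statist.}, vol.~10, 1982.

\bibitem{PM} P.~C.~B. Phillips and T.~Magdalinos, ``Inconsistent VAR regression with common explosive roots,'' \emph{Econometric Theory}, vol.~29, 2013.

\bibitem{CBL} N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{Neveu} J.~Neveu, \emph{Discrete-Parameter Martingales}. North-Holland, 1975.

\bibitem{Shiryaev} A.~N. Shiryaev, \emph{Probability}, 2nd~ed. Springer, 1996.

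\bibitem{MH} N.~Mantel and W.~Haenszel, ``Statistical aspects of the analysis of data from retrospective studies of disease,'' \emph{J. Natl. Cancer Inst.}, vol.~22, 1959.

\bibitem{HallHeyde} P.~Hall and C.~C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{Smith} H.~L. Smith, \emph{Monotone Dynamical Systems}. American Mathematical Society, 1995.

\end{thebibliography}

\end{document}
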